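# A Short Proof of the L infinity Guarantee for Q-Iteration with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Yang, Wang and Wang bound the supremum norm loss of approximate modified policy iteration by a statistical error plus a geometrically decaying term. We prove their main theorem in a few lines, for finite and infinite rollout length, using one potential function that every exact update contracts. We also derive the accompanying rate for RKHS regression from one normal equation and Bernstein's inequality, without chaining. Two examples show that the printed form of this second result needs correction: the Hölder class must be compatible with the kernel, and the rate can fail for regularized LSTD.

## 1 Introduction

Batch reinforcement learning estimates value functions through a sequence of regressions. When the regression errors are measured in a weighted $\ell_p$ norm, the resulting policy guarantee involves concentrability coefficients [6]. Yu, Yang, Wang and Wang [13] avoid these coefficients by analyzing approximate modified policy iteration (AMPI) in the supremum norm. Their main theorem (Theorem 5) describes how errors propagate, and their Theorem 6 bounds the error of one RKHS regression.

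Error propagation is delicate because modified policy iteration is in general not a contraction in any norm [9, Proposition 1]. The analysis in [9], which follows [11], tracks three coupled sequences and expands them in products of transition kernels. The shortest earlier proof we know is in [3]. It constructs a second run of the algorithm with a shifted initial value and shifted errors. It then shows that this run generates the same policies, proves that it preserves a greedy consistency condition, and concludes by monotonicity.

For the regression step, [13] adapts [12], where a rough Hilbert norm estimate is refined through entropy bounds. More recent supremum norm analyses use local perturbations [7] or localized resolvent estimates [5].

Our contributions are the following. Firstly, we prove the main theorem with its original constants from a potential $\Phi$ that contracts at *every* bounded function. No second run, invariant or expansion is needed. The two summands of $\Phi$ correspond to the distance and the Bellman residual of [9]. Their weighting comes from the constant shift used in [1, 3], so our argument is a distillation of those.

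Secondly, we prove the regression rate by testing the normal equation against two kinds of functions. The equivalent kernel and the bias calculation are as in [12], and Hilbert space concentration for ridge regression goes back to [2, 10]. The simplification is that one Cauchy–Schwarz inequality separates the estimator from the empirical process, at a cost that can be absorbed for every admissible smoothness.

Finally, we show that Theorem 6 of [13] is false as printed, for two separate reasons. We prove it for every finite rollout length with the Hölder class of [12], and also with the classical periodic Hölder class for the Matérn kernel. These corrections do not affect the main theorem. Our account of [13] is based on its main text, as we did not have its supplement.

## 2 Background

This section fixes notation and records the standard facts that we use.

### 2.1 Reinforcement Learning

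Consider an MDP with state space $\mathcal S=[0,1]^d$, finite action space $\mathcal A$, discount factor $\gamma\in(0,1)$, and rewards bounded in absolute value by $R_{\max}$. Put $\mathcal X=\mathcal S\times\mathcal A$. For bounded measurable $Q$ on $\mathcal X$, the Bellman operators are

$$T_\pi Q(x)=\mathbb E\big[r+\gamma Q(s',\pi(s'))\mid x\big],\qquad TQ(x)=\mathbb E\big[r+\gamma\max_a Q(s',a)\mid x\big].$$

We have $T_\pi Q\le TQ$, with equality if $\pi$ is greedy for $Q$. Also $TQ^*=Q^*$, and $T_\pi^mQ$ converges uniformly to $Q^\pi\le Q^*$. We write $T_\pi^\infty Q=Q^\pi$ and $\gamma^\infty=0$. For a constant $b$ of either sign,

$$U-U'\le b\quad\Longrightarrow\quad TU-TU'\le\gamma b\ \text{ and }\ T_\pi U-T_\pi U'\le\gamma b.\tag{1}$$

### 2.2 Reproducing Kernel Hilbert Space

Let $\tau$ be the sampling distribution on $\mathcal X$. Let $\mathcal H$ be an RKHS with Mercer kernel $\sum_j\eta_j\varphi_j(x)\varphi_j(x')$, where the $\varphi_j$ are orthonormal in $L^2(\tau)$. With $g_j=\int g\varphi_j\,d\tau$, its norm is given by $\|g\|_{\mathcal H}^2=\sum_jg_j^2/\eta_j$.

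For $\lambda>0$, put $\nu_j=\eta_j/(\eta_j+\lambda)$, and let $\mathcal H_\lambda$ be $\mathcal H$ with the inner product

$$\langle g,g'\rangle_\lambda=\int gg'\,d\tau+\lambda\langle g,g'\rangle_{\mathcal H}=\sum_j g_jg_j'/\nu_j .$$

The equivalent kernel $h_x$ and the population ridge fit $f_\lambda$ of $f\in L^2(\tau)$ are

$$h_x=\sum_j\nu_j\varphi_j(x)\varphi_j,\qquad f_\lambda=\sum_j\nu_jf_j\varphi_j .$$

They satisfy $\langle h_x,g\rangle_\lambda=g(x)$ and $\langle f_\lambda,g\rangle_\lambda=\int fg\,d\tau$ for all $g\in\mathcal H$.

## 3 Approximate Modified Policy Iteration

Fix $m\in\{1,2,\dots,\infty\}$. At iteration $k$, AMPI takes a policy $\pi_{k+1}$ greedy for $Q_k$ and computes an estimate $Q_{k+1}$ of $T_{\pi_{k+1}}^mQ_k$. The one step error is

$$\varepsilon_k=\big\|Q_{k+1}-T_{\pi_{k+1}}^mQ_k\big\|_\infty .$$

After $K$ iterations, the output is a policy $\widehat\pi$ greedy for $Q_K$.

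### 3.1 Function Class

We use the Hölder class of [12, (17)], written in dimension $d$:

$$\Theta^\alpha(L)=\Big\{f\in\mathcal H:\ \sum_j j^{\alpha/d}|f_j|\le L\Big\}.\tag{2}$$

The definition printed in [13] instead bounds the Hölder seminorm of the $\lfloor\alpha\rfloor$-th derivatives. We call that the *classical* class.

### 3.2 The Algorithm for Finite $m$

Start from $Q_0\in\mathcal H$. Each iteration draws fresh independent points $x_1,\dots,x_n\sim\tau$ and follows $\pi_{k+1}$ for $m$ steps from each. The responses

$$y_i=\sum_{t=0}^{m-1}\gamma^tr_i^{(t)}+\gamma^m\max_aQ_k(s_i^{(m)},a)$$

have conditional mean $T_{\pi_{k+1}}^mQ_k(x_i)$. The next iterate is the ridge fit

$$\widehat f=\operatorname*{argmin}_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(y_i-g(x_i)\big)^2+\lambda\|g\|_{\mathcal H}^2.\tag{3}$$

This is Algorithm 1 of [13].

### 3.3 The Algorithm for $m=\infty$

Algorithm 2 of [13] evaluates the current policy $\pi$ by regularized LSTD or by regularized Bellman residual minimization, both from [4]. Let $F_Q$ be the ridge fit (3) to the responses $r_i+\gamma Q(s_i',\pi(s_i'))$. The LSTD estimate is

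$$\operatorname*{argmin}_{Q\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(Q(x_i)-F_Q(x_i)\big)^2+\lambda\|Q\|_{\mathcal H}^2.\tag{4}$$

## 4 Theoretical Results

We first list the assumptions, which are needed only for the regression step.

**Assumption 1.** *The eigenvalues satisfy $\eta_j\asymp j^{-2\alpha/d}$.*

**Assumption 2.** *For all $j$, we have $\|\varphi_j\|_\infty\le C$ and $|\varphi_j(x)-\varphi_j(x')|\le Cj\,\delta(x,x')$, where $\delta$ is the product metric on $\mathcal X$.*

**Assumption 3.** *For all $Q\in\mathcal H$ and all policies $\pi$, we have $T_\pi^mQ\in\Theta^\alpha\big(L(1+\|Q\|_\infty)\big)$.*

The first two assumptions are those of [13]. They force $\alpha>d/2$, since Mercer eigenvalues are summable. The third uses the class (2), and it relaxes the fixed radius in [13] to one that grows with $Q$. We do not need the density bound in Assumption 4 of [13].

The main theorem rests on the following quantity. Neither supremum contains an absolute value.

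**Definition 4** (potential)**.** *For bounded $Q$, let*

$$\Phi(Q)=\sup\,(Q^*-Q)+\frac{\sup\,(Q-TQ)}{1-\gamma}.$$

**Theorem 5** (error propagation)**.** *For every $m\in\{1,2,\dots,\infty\}$ and every sequence of bounded functions $Q_0,\dots,Q_K$,*

$$\|Q^*-Q^{\widehat\pi}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\max_{k<K}\varepsilon_k+\frac{2\gamma^{K+1}}{1-\gamma}\|Q^*-Q_0\|_\infty.\tag{5}$$

*In particular, if $\|Q_0\|_\infty\le R_{\max}/(1-\gamma)$, then*

$$\|Q^*-Q^{\widehat\pi}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\max_{k<K}\varepsilon_k+\frac{4\gamma^{K}}{(1-\gamma)^2}R_{\max}.\tag{6}$$

Inequality (6) is the main theorem of [13]. It holds deterministically, for every $n$ and both algorithms. Since (5) has a spare factor $\gamma$, (6) also holds for the policy greedy for $Q_{K-1}$.

A normalization of $Q_0$ is implicit in [13], and some such condition is needed. If the agent chooses once between two absorbing states, a large enough $Q_0$ at the worse one misleads exact value iteration for any prescribed number of steps.

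It remains to bound $\varepsilon_k$. Fix any $c_0>0$ and set

$$\rho=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\qquad\lambda=c_0\rho^2 .$$

Below, the constants $c,C$ and the threshold for "large $n$" may depend on $\alpha,d,|\mathcal A|,\gamma,R_{\max},L,c_0,\|Q_0\|_\infty$ and the kernel. They never depend on $n$, $k$ or $m$.

**Theorem 6** (one step approximation error)**.** *Let $m<\infty$ and let Assumptions 1–3 hold. For large $n$, with probability at least $1-n^{-4}$,*

$$\varepsilon_k\le C\rho\tag{7}$$

*simultaneously for all $k<n^3$. For each individual $k$, however large, (7) holds with the same probability.*

Together, the theorems give a loss of $O(\rho+\gamma^K)$ for $K\le n^3$, so $O(\log n)$ iterations reach the statistical rate. They are proved in Sections A and B.

Assumption 3 enters only through the bias estimate $\|f-f_\lambda\|_\infty=O(\rho)$ for the regression target $f$. By Lemma 9 below, this estimate is also necessary for (7). Section C verifies it for the classical periodic class and the Matérn kernel.

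Section D shows that (7) can fail for the classical class on the cube, and that it can fail for LSTD with either class. We make no rate claim for Bellman residual minimization. For $m=\infty$, the rate can be recovered with the standard device of geometric rollouts. Draw $N$ independently with $\mathbb P(N=t)=(1-\gamma)\gamma^t$, and use $y=r^{(N)}/(1-\gamma)$ in (3). This response has conditional mean $Q^\pi$ and is bounded by $R_{\max}/(1-\gamma)$, so Section B applies unchanged.

## A Proof of Theorem 5

Let $\pi$ be greedy for $Q$, so that $T_\pi Q=TQ$. Put $a=\sup(Q^*-Q)$ and $b=\sup(Q-TQ)$. By (1),

$$Q^*-T_\pi Q\le\gamma a,\qquad T_\pi^jQ-T_\pi^{j+1}Q\le\gamma^jb\quad(j\ge0).$$

Add the first inequality to those with $1\le j<m$. Separately, use $T\ge T_\pi$ in the one with $j=m$. This gives

$$Q^*-T_\pi^mQ\le\gamma a+\frac{\gamma-\gamma^m}{1-\gamma}\,b,\qquad T_\pi^mQ-T(T_\pi^mQ)\le\gamma^mb.\tag{8}$$

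Both bounds extend to $m=\infty$ by uniform convergence. When they are substituted into $\Phi$, the terms in $\gamma^m$ cancel:

$$\Phi(T_\pi^mQ)\le\gamma\,\Phi(Q).$$

In the supremum norm, $\Phi$ is Lipschitz with constant $1+\frac{1+\gamma}{1-\gamma}=\frac2{1-\gamma}$, and $\Phi(Q^*)=0$. Hence

$$\Phi(Q_{k+1})\le\gamma\,\Phi(Q_k)+\frac{2\varepsilon_k}{1-\gamma},\qquad\Phi(Q_0)\le\frac{2\|Q^*-Q_0\|_\infty}{1-\gamma}.\tag{9}$$

The first bound in (8), with $Q=Q_K$ and $m=\infty$, gives $0\le Q^*-Q^{\widehat\pi}\le\gamma\,\Phi(Q_K)$. Iterating (9) now proves (5). Since $\|Q^*\|_\infty\le R_{\max}/(1-\gamma)$, (6) follows. ∎

## B Proof of Theorem 6

For a random vector $\xi$, let $\Delta[\xi]$ be the average of $n$ independent copies minus $\mathbb E\xi$. The only concentration result we use is Bernstein's inequality in Hilbert space.

**Lemma 7** ([10, Lemma 2], from [8])**.** *Let $\xi$ take values in a separable Hilbert space, with $\|\xi\|\le M$ and $\mathbb E\|\xi\|^2\le\sigma^2$. For $0<p<1$, with probability at least $1-p$,*

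$$\|\Delta[\xi]\|\le\frac{2M\log(2/p)}n+\sqrt{\frac{2\sigma^2\log(2/p)}n}.$$

**Lemma 8.** *Under Assumptions 1 and 2 and for large $n$, we have $\sup_x\|h_x\|_\lambda\le\kappa:=C\lambda^{-d/(4\alpha)}$. Moreover, there is a set $\mathcal N\subset\mathcal X$ of at most $n^C$ points such that*

$$\|g\|_\infty\le\max_{t\in\mathcal N}|g(t)|+\|g\|_\lambda\qquad(g\in\mathcal H).$$

*Proof.* For the first claim,

$$\|h_x\|_\lambda^2=\sum_j\nu_j\varphi_j(x)^2\le C\sum_j\min\{1,\lambda^{-1}j^{-2\alpha/d}\}\le C\lambda^{-d/(2\alpha)}.$$

Fix $0<\beta<\min\{2,2\alpha/d-1\}$. Assumption 2 gives $|\varphi_j(x)-\varphi_j(t)|^2\le C(j\,\delta(x,t))^\beta$. Since $\nu_j\le\eta_j/\lambda$, it follows that $\|h_x-h_t\|_\lambda^2\le C\delta(x,t)^\beta/\lambda$. Let $\mathcal N$ be a grid of covering radius $(\lambda/C)^{1/\beta}$. Every $x$ then has a grid point $t$ with $|g(x)-g(t)|\le\|g\|_\lambda$. ∎

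Since $\log n/n=\rho^{2+d/\alpha}$ and $\alpha>d/2$, we have $\kappa\ge1$ for large $n$, and

$$\kappa^2\,\frac{\log n}n\asymp\rho^2,\qquad\kappa\rho\asymp\rho^{1-d/(2\alpha)}\to0.\tag{10}$$

**Lemma 9.** *Let Assumptions 1 and 2 hold. Let $(x,y)$ satisfy $x\sim\tau$, $\mathbb E[y\mid x]=f(x)$ and $|y-f_\lambda(x)|\le B$. Let $\widehat f$ be the fit (3) to $n$ independent copies. For large $n$, with probability at least $1-n^{-7}$,*

$$\|\widehat f-f_\lambda\|_\lambda+\|\widehat f-f_\lambda\|_\infty\le CB\rho .$$

*Neither $C$ nor the threshold for $n$ depends on $B$ or on the law of $y$ given $x$.*

*Proof.* By linearity in $y$, assume $B=1$. Put $u=\widehat f-f_\lambda$ and $z=y-f_\lambda(x)$. For $g\in\mathcal H$, the empirical and population normal equations are

$$\frac1n\sum_i\big(z_i-u(x_i)\big)g(x_i)=\lambda\langle\widehat f,g\rangle_{\mathcal H},\qquad\mathbb E[zg(x)]=\lambda\langle f_\lambda,g\rangle_{\mathcal H}.$$

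Write $z-u(x)=\langle v,\psi\rangle$ in $\mathbb R\oplus\mathcal H_\lambda$, where

$$v=(1,-\kappa u),\qquad\psi=(z,h_x/\kappa),\qquad\|\psi\|\le\sqrt2 .$$

Subtracting the two equations and adding $\int ug\,d\tau$ to both sides gives

$$\langle u,g\rangle_\lambda=\big\langle v,\Delta[g(x)\psi]\big\rangle=\big\langle v\otimes g,\Delta[\psi\otimes h_x]\big\rangle .$$

Take $g=u$ and then $g=h_t$. By Cauchy–Schwarz,

$$\|u\|_\lambda\le\|v\|\,\big\|\Delta[\psi\otimes h_x]\big\|,\qquad|u(t)|\le\|v\|\,\big\|\Delta[h_t(x)\psi]\big\| .$$

The random vectors $\psi\otimes h_x$ and $h_t(x)\psi$, for $t\in\mathcal N$, do not involve the estimator. Each has norm at most $\sqrt2\kappa^2$ and second moment at most $2\kappa^2$, because

$$\|h_x\|_\lambda\le\kappa,\qquad|h_t(x)|\le\kappa^2,\qquad\mathbb E\,h_t(x)^2\le\|h_t\|_\lambda^2\le\kappa^2 .$$

Apply Lemma 7 to each with $p=n^{-7}/(|\mathcal N|+1)$. By (10), with probability at least $1-n^{-7}$, all these deviations are at most $C\rho$. Lemma 8 then gives

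$$\|u\|_\lambda+\|u\|_\infty\le C\rho\|v\|\le C\rho+C\kappa\rho\,\|u\|_\lambda .$$

For large $n$ we have $C\kappa\rho\le1/2$, and the last term is absorbed on the left. ∎

*Proof of Theorem 6.* If $f\in\Theta^\alpha(L')$, then $\lambda+\eta_j\ge2\sqrt{\lambda\eta_j}$ gives

$$\|f-f_\lambda\|_\infty\le C\sum_j\frac{\lambda|f_j|}{\lambda+\eta_j}\le C\sqrt\lambda\sum_jj^{\alpha/d}|f_j|\le CL'\rho.\tag{11}$$

The iterates are not truncated, so we track their size. Put

$$V=\max\Big\{\frac{R_{\max}}{1-\gamma},\|Q_0\|_\infty\Big\},\qquad W_k=\max\{1,\|Q_k\|_\infty-V\},\qquad\theta=\frac{1+\gamma}2 .$$

Condition on the first $k$ iterations. The responses and their mean $f=T_{\pi_{k+1}}^mQ_k$ are bounded by

$$(1-\gamma^m)V+\gamma^m(V+W_k)\le V+\gamma W_k .$$

Assumption 3 and (11) give $\|f-f_\lambda\|_\infty\le C\rho W_k$, so Lemma 9 applies with $B=CW_k$. With conditional probability at least $1-n^{-7}$,

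$$\varepsilon_k\le C\rho W_k,\qquad\text{and hence}\qquad W_{k+1}\le\max\{1,\theta W_k\},\tag{12}$$

once $\gamma+C\rho\le\theta$. Since $W_0=1$, induction and a union bound give $W_k=1$ and $\varepsilon_k\le C\rho$ for all $k<n^3$, with probability at least $1-n^{-4}$.

For arbitrary $k$, comparison with $g=0$ in (3) always gives $\|Q_{k+1}\|_{\mathcal H}\le\lambda^{-1/2}(V+\gamma W_k)$. As $\|\cdot\|_\infty\le C\|\cdot\|_{\mathcal H}$, we get $W_{k+1}\le nW_k$ for large $n$. Together with (12), this yields

$$\mathbb E(W_{k+1}-1)\le\theta\,\mathbb E(W_k-1)+n^{-6}\,\mathbb EW_k .$$

By induction, $\mathbb E(W_k-1)\le n^{-5}$ for all $k$ when $n$ is large. Thus $\mathbb P(W_k>2)\le n^{-5}$, and (12) finishes the proof. ∎

## C The Classical Hölder Class and the Matérn Kernel

Let $\tau$ be uniform. For each action, let the eigenfunctions be trigonometric, with eigenvalue $\eta(\omega)=c_1(c_2+|\omega|^2)^{-\alpha}$ at frequency $\omega\in\mathbb Z^d$. Suppose that $f\in\mathcal H$ and that the periodic extension of each $f(\cdot,a)$ has classical Hölder seminorm at most $L'$. We show that

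$$\|f-f_\lambda\|_\infty\le C(L'+\|f\|_\infty)\rho .$$

This can replace (11), so Theorem 6 holds for this class too. The argument is a standard dyadic decomposition, and a related bound appears in [5].

Fix an action. The map $f\mapsto f-f_\lambda$ has Fourier multiplier $M=\lambda/(\lambda+\eta)$. Take a smooth partition of unity $\sum_{l\ge0}\chi_l=1$ on $\mathbb R^d$. Here $\chi_0$ is supported in a ball, and $\chi_l=\chi(2^{-l}\cdot)$ for $l\ge1$, with $\chi$ supported in an annulus.

The functions $(M\chi_l)(2^l\cdot)$ are supported in a fixed ball. Their derivatives of each fixed order are $O(M_l)$, where $M_l=\min\{1,\lambda2^{2l\alpha}\}$. Their inverse Fourier transforms $w_l$ therefore satisfy $\int(1+|t|^\alpha)|w_l(t)|\,dt\le CM_l$. For $l\ge1$, all moments of $w_l$ vanish. Since the Fourier series of $f$ converges absolutely,

$$(f-f_\lambda)(s)=\sum_{l\ge0}\int w_l(t)f(s-2^{-l}t)\,dt .$$

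Subtract the Taylor polynomial of $f$ at $s$ in each term with $l\ge1$. This gives

$$\|f-f_\lambda\|_\infty\le C\lambda\|f\|_\infty+CL'\sum_{l\ge1}\min\{2^{-l\alpha},\lambda2^{l\alpha}\}\le C(L'+\|f\|_\infty)\sqrt\lambda .\qquad∎$$

## D Two Counterexamples to the Printed Rate

Both examples have $d=1$, a single action and uniform $\tau$, and every transition goes to state $0$. The kernel is that of Section C with $c_1=c_2=1$. All four assumptions of [13] hold as printed, and $c_0>0$ is arbitrary.

**The classical class on the cube.** Take $\alpha=5/4$, $Q_0=0$, any finite $m$, and

$$r(s)=s(1-s)=\frac16-\sum_{j\ge1}\frac{\cos(2\pi js)}{\pi^2j^2}.$$

Every $T^mQ$ equals $r$ plus a constant. It lies in $\mathcal H$ and has classical Hölder seminorm at most $2$ on $[0,1]$.

The first regression has responses $y_i=r(x_i)$. Keeping only the terms with $j\ge\lambda^{-2/5}$ in the sum below, we get, for large $n$,

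$$r_\lambda(0)-r(0)=\sum_{j\ge1}\frac{\lambda}{\lambda+(1+j^2)^{-5/4}}\cdot\frac1{\pi^2j^2}-\frac{\lambda}{6(1+\lambda)}\ge c\lambda^{2/5}.$$

Also $\|r-r_\lambda\|_\infty\le1/3$. By Lemma 9, $\varepsilon_0\ge c\rho^{4/5}$ with probability at least $1-n^{-7}$, so (7) fails.

**Regularized LSTD.** Take $\alpha=3/4$ and $r\equiv1$. Every $T^mQ$ is constant, so our Assumption 3 also holds, and $Q^*=1/(1-\gamma)$.

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, and put $[g,g']=\langle g,g'\rangle_n+\lambda\langle g,g'\rangle_{\mathcal H}$. Let $w$ represent evaluation at $0$ for $[\cdot,\cdot]$, and let $e$ be the ridge fit to the constant response $1$. For large $n$, with probability at least $1/3$,

$$\|e-1\|_{\mathcal H}+\|e-1\|_\infty\le C\lambda,\qquad w(0)\ge h_0(0)/2\asymp\lambda^{-2/3}.$$

The first bound follows from Lemma 9 with $f_\lambda=1/(1+\lambda)$ and $B=\lambda$. The second follows from Markov's inequality, since $h_0(0)^2\le w(0)\,[h_0,h_0]$ and $[h_0,h_0]$ has mean $h_0(0)$.

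Work on this event. Let $Q$ solve (4) and put $q=1+\gamma Q(0)$, so that $F_Q=qe$. With $\mu=\langle Q-qe,e\rangle_n$, stationarity reads

$$\langle Q-qe,g\rangle_n+\lambda\langle Q,g\rangle_{\mathcal H}=\gamma\mu\,g(0)\qquad(g\in\mathcal H).\tag{13}$$

We may assume $\|Q-Q^*\|_\infty\le1/2$, since otherwise the error is already large. Then $q$ is bounded and $\int Q\,d\tau\ge1/2$. Comparison with the zero function in (4) gives $\|Q\|_{\mathcal H}\le C\lambda^{-1/2}$, so

$$\langle Q,e\rangle_{\mathcal H}=\int Q\,d\tau+O(\sqrt\lambda)\ge1/4 .$$

Taking $g=e$ in (13) yields $\mu=-\lambda\langle Q,e\rangle_{\mathcal H}/(1-\gamma e(0))\le-\lambda/4$.

Taking $g=w$ yields $Q(0)-q\langle e,w\rangle_n=\gamma\mu\,w(0)$. The normal equation for $e$ gives $\langle1,w\rangle_n=[e,w]=e(0)$, and $\langle w,w\rangle_n\le w(0)$. Hence $\langle e,w\rangle_n=1+O(\lambda\sqrt{w(0)})$, and

$$(1-\gamma)(Q-Q^*)(0)=Q(0)-q\le-\frac\gamma4\lambda\,w(0)+C\lambda\sqrt{w(0)}\le-c\lambda^{1/3}.$$

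The evaluation error is therefore at least $c\rho^{2/3}$ with probability at least $1/3$, so (7) fails for the estimator (4). ∎
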